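# Who Is Helped by Shrinkage: A Parity Law for Per-rater Calibration Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater shrinkage of reward-model calibrators lowers average error but leaves some raters worse off. We ask whether data can reveal how many. Cross-validated win rates do not: in a Gaussian population, a five-fold win rate of 77% is compatible with a true share helped of barely one half. We then determine the minimax squared error for estimating this share from $J$ raters drawn from an arbitrary population. The answer depends on the **parity** of the number $d$ of calibration parameters. For odd $d$ the error has order $(\log J)^{-d}$, whatever fixed fraction of the ratings is held out. For even $d$ it is $J^{-\min(1,\gamma/f)}$ up to logarithms, where $f$ is the fraction of ratings used for fitting and $\gamma$ is an explicit function of the shrinkage weights. For offset-only calibration we find the exact asymptotic constant. For slope-and-offset calibration we find the exact order in every regime, including a critical regime of order $(\log\log J)/J$.

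## 1 Introduction and Related Work

Raters convert the same reward-model score into ratings on different personal scales. PEBS (Raj, 2026) corrects for this by fitting a slope and an offset for each rater and shrinking both toward population values. Besides average error, Raj reports two head counts on the PRISM corpus. Under five-fold cross-validation (CV), PEBS beats per-rater ordinary least squares (OLS) for 77.3% of raters. It loses to the pooled calibrator for 28.1%. That paper also recommends auditing the raters whom shrinkage may harm.

Both counts compare noisy held-out errors. An audit needs the share of raters whose calibrator is *actually* closer to the truth. We ask how accurately any procedure can estimate that share. Table 1 previews the answer: the audit is far easier with two calibration parameters than with one or three.

**Table 1. Audit accuracy depends on the parity of $d$.** Entries are orders of the minimax squared error. The exponent $\gamma\in(0,1]$ is given in Eq. (3), and $f$ is the fitting fraction.

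| Calibrator | $f<\gamma$ | $f=\gamma$ | $f>\gamma$ |
|---|---|---|---|
| Odd $d$, including offset only | $(\log J)^{-d}$ | $(\log J)^{-d}$ | $(\log J)^{-d}$ |
| Slope and offset, unequal weights | $J^{-1}$ | $J^{-1}$ | $J^{-\gamma/f}(\log J)^{-2}$ |
| Slope and offset, equal weights | $J^{-1}$ | $J^{-1}\log\log J$ | $J^{-\gamma/f}(\log J)^{-2}$ |

**Individual gains from shrinkage.** Efron and Morris (1972) studied how to limit the harm that shrinkage does to individuals. The probability that one estimator is closer than another is Pitman's (1937) criterion. Efron (1975) and Sen et al. (1989) proved dominance results under it, whereas we estimate its population value. Trippe et al. (2024) quantify the confidence that one estimate has smaller loss on a given dataset, and Monteiro Paes et al. (2022) bound the ability to test whether every group gains from personalization. Romanova et al. (2026) find empirically that per-user gains can be mostly noise. CV is known to track the error of a particular fitted model poorly (Bates et al., 2024) and to select overfitted models with non-vanishing probability (Shao, 1993; Zhang, 1993). Our Proposition 2 is an elementary relative of these facts.

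**Functionals of a mixing distribution.** The share helped is a linear functional in a Gaussian deconvolution problem. We use the spectral-cutoff estimator of Butucea and Comte (2009) and Pensky (2017). Their theory is univariate, assumes a smooth mixing density, and takes the Fourier decay of the functional as a hypothesis. It includes polynomial and $(\log\log J)/J$ upper bounds, which Pensky's lower bounds match up to logarithmic factors. Cai and Low (2011) linked Bernstein's constant to the estimation of an absolute moment, obtaining the sharp constant for bounded means and the order for unbounded means. Our $d=1$ argument adapts their approximation duality to band-limited functions. Polyanskiy and Wu (2019) develop such duality in general. None of these works treats the share helped.

**Contributions.** First, we compute what CV win rates measure (§3.1). Second, we prove the parity law and identify $\gamma$ (§3.2). The main tool is an exact formula for the Fourier transform of the Pitman closeness probability, Eq. (4), whose slowly decaying term carries the factor $\sin(\pi d/2)$. Third, for one and two parameters we prove bounds with no logarithmic gap and no assumption on the population (§3.2, §3.3).

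## 2 Method

### 2.1 Per-rater calibration model

Rater $j$ gives ratings $s_j=M_j\vartheta_j+\varepsilon_j$, where $\vartheta_j\in\mathbb R^d$ and $\varepsilon_j\sim N(0,\sigma^2I)$ with $\sigma$ known. An offset-only calibrator has $d=1$, and PEBS has $d=2$. We assume a common positive diagonal Gram matrix $H=M_j^\top M_j$. For PEBS, centering the reward within each rater makes the Gram matrix diagonal. Put

$$\theta_j=H^{1/2}(\vartheta_j-\vartheta_{\rm pop})/\sigma,\qquad X_j=H^{1/2}(\hat\vartheta_j^{\rm OLS}-\vartheta_{\rm pop})/\sigma .$$

Then $X_j\mid\theta_j\sim N(\theta_j,I)$. The $\theta_j$ are i.i.d. from an unknown distribution $G$ on $\mathbb R^d$.

In these coordinates the pooled, shrunk and OLS calibrators are $0$, $\Omega X_j$ and $X_j$, where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$ and $0<\omega_k<1$. We treat $\Omega$ and $\vartheta_{\rm pop}$ as fixed, as they are after conditioning on an auxiliary set of raters. A calibrator $\delta$ has expected total squared error $\sigma^2|\delta-\theta_j|^2$ plus a constant on fresh ratings at the same design. A rater is therefore better served by whichever calibrator is closer to $\theta_j$.

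### 2.2 The audit problem

We compare a more shrunk rule $AX$ with a less shrunk rule $BX$ through

$$\psi(\theta)=\mathbb P_\theta\big(|AX-\theta|<|BX-\theta|\big),\qquad \Psi(G)=\int\psi\,dG. \tag{1}$$

- **Comparison O** takes $(A,B)=(\Omega,I)$. Here $\Psi$ is the share *helped* relative to OLS.
- **Comparison P** takes $(A,B)=(0,\Omega)$. Here $\Psi$ is the share *hurt* relative to pooling.

Write $a_k,b_k$ for the diagonal entries of $A,B$, and drop the index when the weights are equal.

The auditor sees the fitting ratings and possibly held-out ones. The total Gram matrix is $H/f$, where $f\in(0,1]$ is the *fitting fraction*. The OLS estimates from all ratings, $Y_j\mid\theta_j\sim N(\theta_j,fI)$, are sufficient for $G$. The minimax risk is

$$R_J=\inf_{\widehat\Psi}\ \sup_G\ \mathbb E\big(\widehat\Psi-\Psi(G)\big)^2 .$$

The realized share among the $J$ raters is within $1/(4J)$ of $\Psi(G)$ in mean square. Hence our upper bounds, and our lower bounds of larger order than $1/J$, also hold for the realized share.

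Let $\hat\psi(\xi)=\int e^{-i\xi\cdot\theta}\psi(\theta)\,d\theta$ and $T_J=\sqrt{(\log J)/f}$.

> **Algorithm 1: Spectral audit**
> 1. Set $T=T_J$ if $d$ is even and $T=T_J/2$ if $d$ is odd.
> 2. Form the score $u_T(y)=(2\pi)^{-d}\int_{|\xi|\le T}\hat\psi(\xi)\,e^{f|\xi|^2/2+i\xi\cdot y}\,d\xi$, with $\hat\psi$ from Eq. (4).
> 3. Return $J^{-1}\sum_j u_T(Y_j)$.

In one important case the untruncated score has a closed form. Let $\phi$ and $\bar\Phi$ denote the standard normal density and upper tail.

**Proposition 1 (Unbiased score).** *Consider comparison O with $d=2$ and $\Omega=\omega I$. Define*

$$u(x)=\bar\Phi(z)+\frac{1-\omega}{2\omega}\,\frac{\phi(z)}{z},\qquad z=\frac{(1-\omega)|x|}{2\sqrt\omega}. \tag{2}$$

*Then $\mathbb E_\theta\,u(X)=\psi(\theta)$ for every $\theta\in\mathbb R^2$.*

The proof is in Appendix B. *Consequence:* the share helped has an unbiased estimate that uses no held-out ratings and no model for $G$. Its variance diverges logarithmically because of the pole at $x=0$, which the cutoff in Algorithm 1 removes.

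## 3 Results

We study **(a)** CV win rates, **(b)** the minimax risk in every dimension, and **(c)** its exact order for slope-and-offset calibration.

### 3.1 Cross-validated win rates

Split the $H$-design into $K\ge2$ folds, each with Gram matrix $H/K$. Let $P_{\rm CV}$ be the probability that shrinkage has smaller total held-out squared error than OLS. Let $P_{\rm true}$ be the probability that it is closer to $\theta$ than OLS when both are fitted on the same $K-1$ folds.

**Proposition 2 (Win rate versus share helped).** *Let $G$ be centered Gaussian with diagonal covariance, and let $\Omega$ contain the Bayes weights for $K-1$ folds.*

*(i) If $\Omega=\omega I$, then, in terms of Fisher and Student variables,*

$$P_{\rm CV}=\mathbb P\Big(F_{d,\,d(K-1)}<1+\frac K{K-1+\omega}\Big),\qquad P_{\rm true}=\mathbb P\Big(t_d<\frac12\sqrt{\frac{d(1-\omega)}\omega}\Big).$$

*(ii) If $d=2$ and $K=5$, then for any weights with minimum $\omega_-$,*

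$$P_{\rm CV}\ge\frac34,\qquad P_{\rm true}\le\frac12+\sqrt{\frac{1-\omega_-}{4\pi\omega_-}}.$$

The proof is in Appendix A.

**Table 2. The five-fold win rate barely moves while the true share falls from all raters to half.** Entries are percentages from Proposition 2(i).

| | $\omega\to0$ | $\omega=0.5$ | $\omega=0.9$ | $\omega\to1$ |
|---|---|---|---|---|
| $d=1$, CV | 79.2 | 78.0 | 77.2 | 77.0 |
| $d=1$, true | 100 | 64.8 | 55.3 | 50 |
| $d=2$, CV | 83.2 | 81.6 | 80.5 | 80.2 |
| $d=2$, true | 100 | 72.4 | 58.2 | 50 |

The reported PRISM win rate of 77.3% is of the size that five-fold CV produces at any signal strength in this model. With the variance components reported by Raj (2026), the offset weight reaches $0.9$ at 43 training ratings.

### 3.2 The parity law

Let $\omega_-$ and $\omega_+$ be the smallest and largest weights. Define $\gamma$ for the two comparisons by

$$\gamma_{\rm O}=1-\frac{(\omega_+-\omega_-)^2}{(2-\omega_+-\omega_-)(\omega_++\omega_--2\omega_+\omega_-)},\qquad \gamma_{\rm P}=\Big(\frac{\omega_-}{2-\omega_-}\Big)^2. \tag{3}$$

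Both lie in $(0,1]$. For $\gamma_{\rm O}$, this holds because each factor in the denominator exceeds $\omega_+-\omega_-$.

Let $\beta_*$ be the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most one. This is Bernstein's constant, $0.28016\ldots$ (see Lubinsky, 2007).

**Theorem 1 (Parity law).** *Fix $d$, $\Omega$, $f$ and either comparison, and let $J\to\infty$.*

*(a) If $d$ is odd, then $R_J\asymp(\log J)^{-d}$. For $d=1$,*

$$R_J\sim\frac{2f\beta_*^2}{\pi(a+b)^2\log J}.$$

*(b) If $d$ is even and $f<\gamma$, then $R_J\asymp J^{-1}$, and there is a bounded score $u$ with $\mathbb E_\theta u(Y)=\psi(\theta)$ for all $\theta$.*

*(c) If $d$ is even and $f\ge\gamma$, then for constants $c,C>0$,*

$$c\,J^{-\gamma/f}(\log J)^{-2}\le R_J\le C\,J^{-\gamma/f}(\log J)^{d-1}.$$

The proof is in Appendices B and C. The intuition is geometric. The values of $X$ for which the less shrunk rule wins form an ellipsoid, whose volume is the $(d/2)$-th power of a quadratic form in $\theta$. That power is a polynomial for even $d$ and is singular at $\theta=0$ for odd $d$. A similar half-integer power underlies the dependence of Huygens' principle on dimension.

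*Operational consequence:* for even $d$, the exponent $\gamma$ is the threshold fitting fraction for an audit with error $O(J^{-1/2})$. At weights $(0.7,0.9)$ we have $\gamma_{\rm O}=12/17$ and $\gamma_{\rm P}=49/169$. It then suffices to hold out $0.42$ ratings per fitted rating for comparison O, and $2.45$ for comparison P. For an offset-only calibrator no fixed ratio suffices.

### 3.3 Sharp risk for slope-and-offset calibration

**Theorem 2 (Exact orders for $d=2$).** *Let $d=2$ in Theorem 1.*

*(a) If $f>\gamma$, then $R_J\asymp J^{-\gamma/f}(\log J)^{-2}$.*

*(b) If $f=\gamma$ and $\omega_1\ne\omega_2$, then $R_J\asymp J^{-1}$.*

*(c) If $f=\gamma$ and $\omega_1=\omega_2$, then*

$$R_J\sim\frac{\log\log J}{4\pi\,|1-a-b|\,J}.$$

The proof is in Appendix D. The critical case (c) arises without tuning. Comparison O with equal weights and no held-out ratings has $f=\gamma=1$. Its minimax risk is asymptotic to $\log\log J/(4\pi\omega J)$, and Algorithm 1 attains this constant.

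## 4 Discussion

**Average gain versus head count.** Our results do not challenge the average error reductions reported for PEBS. Averaging loss differences over raters removes held-out noise. Taking signs first introduces a bias that does not shrink as raters are added.

**Choice of baseline.** Against OLS, the exponent is best when the weights are equal. Against pooling, it is set by the most heavily shrunk parameter. If $\omega_-=g(r)$, where $g(r)=r/(1+r)$ is the function in Raj's gain forecaster, then $\gamma_{\rm P}=g(r/2)^2$. A weakly identified slope can therefore contribute little gain and still determine the audit rate.

## 5 Limitations

**Model scope.** We assume Gaussian rating noise of known variance, a common Gram matrix, and weights fixed before the audit. PRISM has bounded ratings, unequal workloads and unbalanced folds. We ran no experiments and do not claim a value for its true share.

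**Asymptotic scope.** The rates are worst-case over $G$, and a correct parametric model for $G$ can give faster ones. The constants depend on $d,\Omega,f$ and need not be uniform near regime boundaries. For even $d\ge4$ and $f\ge\gamma$, the exact logarithmic factor remains open.

## A Proof of Proposition 2 (win rates)

**Step 1: CV error.** Given $\theta$, the single-fold estimates $X^{(\ell)}\sim N(\theta,KI)$ are independent and average to $X$. The estimate without fold $\ell$ is $X-(X^{(\ell)}-X)/(K-1)$. On fold $\ell$, a calibrator $\delta$ has squared error $\sigma^2|X^{(\ell)}-\delta|^2/K$ plus a term free of $\delta$. Dropping that term and the factor $\sigma^2$, the CV error of shrinkage is

$$\sum_k\Big[(1-\omega_k)^2X_k^2+\Big(1+\frac{\omega_k}{K-1}\Big)^2S_k\Big],\qquad S_k=\frac1K\sum_\ell\big(X_k^{(\ell)}-X_k\big)^2\sim\chi^2_{K-1}.$$

Let $r_k=\operatorname{Var}\theta_k$. The Bayes weight is $\omega_k=r_k/(r_k+K/(K-1))$, so $(1-\omega_k)(1+r_k)=1+\omega_k/(K-1)$. Write $X_k^2=(1+r_k)U_k$. Then $U_k\sim\chi_1^2$, and all the $U_k$ and $S_k$ are independent. The OLS error minus the shrinkage error is

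$$\sum_k\lambda_k\Big[\Big(1+\frac K{K-1+\omega_k}\Big)\frac{S_k}{K-1}-U_k\Big],\qquad \lambda_k=(1-\omega_k)\Big(1+\frac{\omega_k}{K-1}\Big).$$

This gives $P_{\rm CV}$ in (i).

For (ii), rescale so that $\lambda_1+\lambda_2=2$. Shrinkage fails to win only if $\sum\lambda_kU_k\ge\frac12\sum\lambda_kS_k$. In polar coordinates $\sum\lambda_kU_k=LW$, where $W\sim\chi_2^2$ is independent of $L$ and $\mathbb EL=1$. Therefore

$$1-P_{\rm CV}\le\mathbb E\prod_{k=1}^2\Big(1+\frac{\lambda_k}{2L}\Big)^{-2}\le\mathbb E(1+1/L)^{-2}\le\mathbb EL/4=1/4.$$

**Step 2: True share.** Rescale the training estimate $X$ to have unit noise. Then $E=\theta-\Omega X\sim N(0,\Omega)$ and $V=(I-\Omega)X\sim N(0,I-\Omega)$ are independent. Shrinkage is closer exactly when $2V\cdot E<|V|^2$, which gives $P_{\rm true}$ in (i). Conditioning on $V$ gives $P_{\rm true}\le\frac12+\mathbb E|V|/(2\sqrt{2\pi\omega_-})$. For $d=2$, use $\mathbb E|V|\le\sqrt{2(1-\omega_-)}$. ∎

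## B Fourier transform of the closeness probability

From here on, $c$ and $C$ are positive constants that do not depend on $J$, $T$ or $\xi$. We write $\varphi_s$ for the density of $N(0,sI)$.

**Lemma 1.** *The function $\psi$ is continuous, even and integrable, and the following hold.*

*(i) For odd $d$, $\sin(\pi d/2)\,\hat\psi(\xi)\asymp|\xi|^{-2d}$ for large $|\xi|$. For $d=1$, $\hat\psi(\xi)=2\kappa_1\xi^{-2}+O(\xi^{-4})$ with $\kappa_1=\sqrt{2/\pi}/(a+b)$.*

*(ii) For even $d$, $|\hat\psi(\xi)|\le C(1+|\xi|)^{-1}e^{-\gamma|\xi|^2/2}$. In suitable orthonormal coordinates and for large $T$, $\hat\psi$ has constant sign and satisfies $|\hat\psi|\ge cT^{-1}e^{-\gamma T^2/2}$ on the box*

$$\mathcal B_T=\{|\xi_1-T|\le1/T,\ \ |\xi_k|\le1\text{ for }k\ge2\}.$$

*(iii) For $d=2$ and $\omega_1\ne\omega_2$, the arc-length integral satisfies $\int_{|\xi|=r}|\hat\psi|\le C(1+r)^{-1}e^{-\gamma r^2/2}$.*

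*(iv) For $d=2$ and $\omega_1=\omega_2$, $\hat\psi$ is radial and $\hat\psi(\xi)\sim\kappa_2|\xi|^{-1}e^{-\gamma|\xi|^2/2}$ as $|\xi|\to\infty$, with $\kappa_2=\sqrt{2\pi\gamma/|1-a-b|}$.*

The proof has five steps. Continuity follows from dominated convergence, since ties in (1) have probability zero. Evenness follows from symmetry. Put

$$D_k=b_k-a_k,\qquad N_k=D_k(2-a_k-b_k),\qquad v_k=D_k^2/N_k\in(0,1],$$

$$h_k(v)=1-\frac{(v-D_k)^2}{N_k(v_k-v)}=\text{const}+\frac v{N_k}+\frac{q_k}{v-v_k},\qquad h_\xi=\sum_k\xi_k^2h_k .$$

Here $q_k=(v_k-D_k)^2/N_k$ is positive because $a_k+b_k\ne1$. Each $h_k$ is strictly concave on $(-\infty,v_k)$, and $h_k(0)=0$.

**Step 1: Laplace inversion.** With $\theta=x-z$, the event in (1) is $\{Q>0\}$, where

$$Q=\sum_k\big(D_kx_kz_k-\tfrac12N_kx_k^2\big).$$

Fix $0<\zeta_0<1$. For $\operatorname{Re}\zeta=\zeta_0$ we have $\operatorname{Re}(\zeta N_k-\zeta^2D_k^2)>0$. Gaussian integration in $z$ and then in $x$ gives

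$$\mathcal L(\zeta):=\iint e^{\zeta Q-i\xi\cdot(x-z)}\varphi_1(z)\,dz\,dx=(2\pi)^{d/2}\prod_k(\zeta N_k-\zeta^2D_k^2)^{-1/2}\,e^{-h_\xi(1/\zeta)/2}.$$

Taking $\xi=0$ and $\zeta=\zeta_0$ shows that the integral converges absolutely and that $\psi\in L^1$.

The integrals $\frac1{2\pi i}\int_{\zeta_0-iR}^{\zeta_0+iR}e^{\zeta Q}\,d\zeta/\zeta$ are bounded by $Ce^{\zeta_0Q}$. As $R\to\infty$ they converge to $\mathbf 1\{Q>0\}$ for $Q\neq0$. By dominated convergence,

$$\hat\psi(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\zeta_0}\mathcal L(\zeta)\,\frac{d\zeta}\zeta=\frac{c_0}{2\pi i}\int_{\mathcal C}\frac{v^{d-1}e^{-h_\xi(v)/2}}{\prod_k(v-v_k)^{1/2}}\,dv,\qquad c_0=\prod_k\sqrt{\frac{2\pi}{N_k}}.$$

Here $v=1/\zeta$ and the roots are principal. The path $\mathcal C$ is the circle with diameter $[0,1/\zeta_0]$, run counterclockwise from $0$ to $0$.

**Step 2: The parity factor.** Fix $0<v_0<\min_kv_k$. Let $\Gamma$ be the counterclockwise boundary of the half-disc $\{|v-v_0|\le2,\ \operatorname{Re}v\ge v_0\}$, starting at $v_0$. The integrand is holomorphic off $(-\infty,\max_kv_k]$. Deform $\mathcal C$ to run along the lower side of $[0,v_0]$, around $\Gamma$, and back along the upper side.

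On the lower and upper sides, $(v-v_k)^{-1/2}$ equals $i(v_k-v)^{-1/2}$ and $-i(v_k-v)^{-1/2}$ respectively. Since $i^d-(-i)^d=2i\sin(\pi d/2)$,

$$\hat\psi(\xi)=\frac{c_0\sin(\pi d/2)}{\pi}\int_0^{v_0}\frac{v^{d-1}e^{-h_\xi(v)/2}}{\prod_k(v_k-v)^{1/2}}\,dv+\frac{c_0}{2\pi i}\int_\Gamma\frac{v^{d-1}e^{-h_\xi(v)/2}}{\prod_k(v-v_k)^{1/2}}\,dv. \tag{4}$$

On $\Gamma$, the partial-fraction form of $h_k$ gives

$$\operatorname{Re}h_k(v)-h_k(v_0)\ge q_k\Big(\frac1{v_k-v_0}-\frac1{|v-v_k|}\Big)\ge c|v-v_0|^2. \tag{5}$$

Thus, uniformly for $v_0$ in compact subsets of $(0,\min_kv_k)$, the second term of (4) has modulus at most

$$C(1+|\xi|)^{-1}e^{-h_\xi(v_0)/2}. \tag{6}$$

**Step 3: The saddle point.** We find $v_*\in(0,\min_kv_k)$ and a unit vector $\mathbf n$ such that

$$h_k(v_*)\ge\gamma\ \text{ for all }k,\qquad h_k(v_*)=\gamma\ \text{ if }n_k\ne0,\qquad h_{\mathbf n}'(v_*)=0. \tag{7}$$

*Comparison O.* Here $v_k=1$ and $h_k(v)=1-(v/D_k-1)^2/(1-v)$, which peaks at $v=D_k$. Let $D'$ and $D''$ be the smallest and largest $D_k$, and put $v_*=2D'D''/(D'+D'')$. Then

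$$|v_*/D_k-1|\le(D''-D')/(D''+D'),$$

with equality at both extremes, where substitution gives $h_k(v_*)=\gamma_{\rm O}$. If $D'=D''$, every $h_k'(v_*)$ vanishes. Otherwise the derivatives at the two extremes have strictly opposite signs, and we choose $\mathbf n$ supported on these two coordinates.

*Comparison P.* Here $v_k=\omega_k/(2-\omega_k)$. Put $v_*=\omega_-^2/(2-\omega_-)$. For a coordinate with $\omega_k=\omega_-$, we have $v_k-v_*=D_k-v_k$, so $h_k'(v_*)=0$, and substitution gives $h_k(v_*)=\gamma_{\rm P}$. Take $\mathbf n$ along this coordinate. With $y=1/\omega_k$,

$$h_k(v)=\frac{v(1-vy^2)}{1+v-2vy},\qquad \frac{\partial h_k}{\partial y}=\frac{2v^2(1-y)(1-vy)}{(1+v-2vy)^2}.$$

At $v=v_*$ the derivative is negative for $1<y\le1/\omega_-$. Hence $h_k(v_*)>\gamma_{\rm P}$ whenever $\omega_k>\omega_-$.

**Step 4: Parts (i) and (ii).** Take $v_0=v_*$. By (6) and (7), the second term of (4) is at most $C(1+|\xi|)^{-1}e^{-\gamma|\xi|^2/2}$ in modulus.

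Concavity gives $cv\le h_k(v)\le Cv$ on $[0,v_*]$, so the first integral in (4) has exact order $|\xi|^{-2d}$. For $d=1$, Watson's lemma with $h_1'(0)=(a+b)/D_1$ gives the stated expansion. This proves (i).

For even $d$ the first term vanishes, which gives the upper bound in (ii). For the lower bound, write $\xi=T\mathbf n+\eta$ with $|\eta|\le\sqrt d$ and $|\eta\cdot\mathbf n|\le1/T$. By (7), $h_\xi(v_*)=\gamma T^2+O(1)$, and $\ell=h_\xi'(v_*)/T$ is bounded. Put $\mu=-h_{\mathbf n}''(v_*)/2>0$. On the vertical part of $\Gamma$,

$$h_\xi(v_*+iy/T)=h_\xi(v_*)+i\ell y+\mu y^2+O\big((y^2+|y|^3)/T\big).$$

Because $d$ is even, $v^{d-1}\prod_k(v-v_k)^{-1/2}$ is continuous across the real axis at $v_*$, with a real nonzero value there. Inequality (5) supplies a Gaussian dominating function and makes the arc negligible. So, uniformly in $\eta$,

$$Te^{h_\xi(v_*)/2}\hat\psi(\xi)=c'\int_{\mathbb R}e^{-(i\ell y+\mu y^2)/2}dy+o(1)=c'\sqrt{2\pi/\mu}\;e^{-\ell^2/(8\mu)}+o(1), \tag{8}$$

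with $c'$ real and nonzero. Taking $\mathbf n$ as the first coordinate axis proves (ii).

**Step 5: Parts (iii) and (iv).** For (iii), let $\mathbf m=(\cos\alpha,\sin\alpha)$.

- In comparison P, label the coordinates so that $\omega_1<\omega_2$. Put $\tau(\alpha)=\sin\alpha$ and $v_0=v_*$.
- In comparison O, put $\tau(\alpha)=h_{\mathbf m}'(v_*)$ and $v_0=v_*+\epsilon\tau(\alpha)$ for a small fixed $\epsilon>0$.

In both cases Step 3 shows that $\tau$ has only simple zeros. It also gives $h_{\mathbf m}(v_0)\ge\gamma+c\tau(\alpha)^2$, using Taylor's theorem in comparison O. Now apply (6) at $\xi=r\mathbf m$ and use $\int_0^{2\pi}e^{-cr^2\tau(\alpha)^2}d\alpha\le C/(1+r)$.

For (iv), $h_\xi$ depends only on $|\xi|$, so use (8) with $\eta=0$. Then

$$\ell=0,\qquad c'=\frac{v_*}{N_1(v_1-v_*)},\qquad \mu=\frac1{N_1(v_1-v_*)}.$$

Hence $\kappa_2^2=2\pi v_*^2/(N_1(v_1-v_*))$. This equals $2\pi/\omega$ in comparison O and $2\pi\gamma/(1-\omega)$ in comparison P. ∎

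**Proof of Proposition 1.** Put $D=1-\omega$. The integrand over $\Gamma$ in (4) is holomorphic off $v=1$, so move $\Gamma$ to the circle $v=1+\omega e^{i\alpha}$. There $h_k(v)=1+s(\alpha)$, with $s(\alpha)=4\omega D^{-2}\cos^2(\alpha/2)$. Fourier inversion gives $\psi=\varphi_1*u$, where

$$u=D^{-2}\int_{-\pi}^{\pi}(1+\omega\cos\alpha)\,\varphi_{s(\alpha)}\,d\alpha\ \ge0 .$$

The resulting Gaussian mixture for $\psi$ is a variant of the trigonometric form of the Marcum $Q$-function (Simon, 1998). Substituting $w=\tan(\alpha/2)$ gives

$$u(x)=\frac1{4\pi\omega}\int_{\mathbb R}\Big(D+\frac{2\omega}{1+w^2}\Big)e^{-z^2(1+w^2)/2}\,dw .$$

We have $\int e^{-z^2(1+w^2)/2}dw=2\pi\phi(z)/z$. The same integral with the factor $(1+w^2)^{-1}$ equals $2\pi\bar\Phi(z)$, as differentiation in $z$ shows. This gives (2). ∎

## C Proof of Theorem 1 (parity law)

**Step 1: Two general bounds.** The density of $Y_j$ is at most $(2\pi f)^{-d/2}$. Averaging a bounded score $u$ therefore gives

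$$R_J\le\|\varphi_f*u-\psi\|_\infty^2+J^{-1}\min\big\{\|u\|_\infty^2,\ (2\pi f)^{-d/2}\|u\|_2^2\big\}. \tag{9}$$

For the score in Algorithm 1,

$$\|\varphi_f*u_T-\psi\|_\infty\le\int_{|\xi|>T}|\hat\psi|,\qquad \|u_T\|_\infty\le\int_{|\xi|\le T}|\hat\psi|\,e^{f|\xi|^2/2}. \tag{10}$$

For lower bounds we use Le Cam's two-point method. Let $g$ be a probability density, and let $m$ satisfy $|m|\le g$ and $\int m=0$. Then

$$R_J\ge\Big(\int\psi m\Big)^2\big(1-\sqrt{2J\mathcal I}\big),\qquad \mathcal I=\int\frac{(\varphi_f*m)^2}{\varphi_f*g}. \tag{11}$$

Indeed, under the populations $g\pm m$, the two laws of $Y_j$ have squared Hellinger distance at most $2\mathcal I$. The laws of the sample thus have total variation distance $\mathrm{TV}\le\sqrt{2J\mathcal I}$. The average of the two risks is at least $(\int\psi m)^2(1-\mathrm{TV})$.

Since $\psi$ is not constant, there are densities $g_1,g_2$ with $\int\psi g_1\ne\int\psi g_2$. Taking $g=(g_1+g_2)/2$ and $m=(g_1-g_2)/(4\sqrt J)$ shows that $R_J\ge c/J$ in all cases.

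Below, $p$ denotes the standard Cauchy density or a product of such densities. It satisfies $\varphi_f*p\ge cp$. We also fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

**Step 2: Odd dimensions.** At $T=T_J/2$, Lemma 1(i) and (10) give bias $O(T^{-d})$ and $\|u_T\|_\infty^2=O(J^{1/4})$. This proves the upper bound.

For the lower bound, let $\mathcal S$ be the space of real functions $\rho$ with $\hat\rho\in C_c^\infty(\{|\xi|>1\})$. Fix $\epsilon\in(0,1)$ and $\rho\in\mathcal S$ with $\|\rho\|_1=1$. Put

$$T=(1+\epsilon)T_J,\qquad m(\theta)=(1-\epsilon)T^d\rho(T\theta),\qquad g=|m|+\epsilon p.$$

The transform of $\varphi_f*m$ is supported on a set of volume $O(T^d)$. Its derivatives of order at most $d$ are $O(T^de^{-fT^2/2})$. Plancherel's identity gives

$$\mathcal I\le C\int\prod_k(1+y_k^2)\,(\varphi_f*m)^2\le CT^{3d}e^{-fT^2}=o(1/J).$$

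Moreover,

$$\int\psi m=(1-\epsilon)(2\pi)^{-d}\int\hat\psi(\xi)\hat\rho(\xi/T)\,d\xi. \tag{12}$$

Choose $\hat\rho\ge0$. Then (12) has modulus at least $cT^{-d}$ by Lemma 1(i), and (11) gives $R_J\ge c(\log J)^{-d}$.

**Step 3: The constant for $d=1$.** Away from the origin, the distributional transform of $|x|$ is $-2\xi^{-2}$. By the Paley–Wiener–Schwartz theorem, a function of polynomial growth has spectrum in $[-1,1]$ exactly when it agrees almost everywhere with an entire function of exponential type at most one.

*Lower bound.* By Lemma 1(i), (12) equals $-(1-\epsilon)\kappa_1T^{-1}\int|x|\rho+O(T^{-3})$. Let $S$ be the norm of the functional $\rho\mapsto\int|x|\rho$ on $(\mathcal S,\|\cdot\|_1)$. If $S$ is finite, the Hahn–Banach theorem represents the functional by some $w$ with $\|w\|_\infty=S$. Then $|x|-w$ has spectrum in $[-1,1]$. In all cases, therefore, $S\ge\beta_*$. Apply (11), take the supremum over $\rho$, and let $\epsilon\to0$ to get

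$$\liminf T_J^2R_J\ge\kappa_1^2\beta_*^2 .$$

*Upper bound.* Choose a real $w$ with $\|w\|_\infty\le\beta_*+\epsilon$ such that $|x|-w$ has spectrum in $[-1,1]$. On $|\xi|>T$, the transform of $\psi+\kappa_1T^{-1}w(T\,\cdot)$ is the function $\hat\psi-2\kappa_1\xi^{-2}=O(\xi^{-4})$. Subtracting the inverse transform of this tail leaves a function $P$ with spectrum in $[-T,T]$ and

$$\|P-\psi\|_\infty\le\kappa_1(\beta_*+\epsilon)/T+O(T^{-3}).$$

Let $u=P*\Lambda$, where $\hat\Lambda(\xi)=e^{f\xi^2/2}\chi(|\xi|-T)$. Then $\varphi_f*u=P$, and

$$\|u\|_\infty\le C\|\Lambda\|_1\le C\big(\|\hat\Lambda\|_2+\|\hat\Lambda'\|_2\big)\le CT^2e^{f(T+1)^2/2}.$$

At $T=(1-\epsilon)T_J$, the variance term in (9) is polynomially small in $J$. Letting $\epsilon\to0$ gives $R_J\sim\kappa_1^2\beta_*^2/T_J^2$, which completes (a).

**Step 4: Even dimensions, upper bounds.** If $f<\gamma$, Lemma 1(ii) and (10) show that $u_\infty$ is bounded and unbiased. This proves (b). If $f\ge\gamma$, they give bias $O(T^{d-3}e^{-\gamma T^2/2})$ and $\|u_T\|_\infty=O(T^{d-1}e^{(f-\gamma)T^2/2})$. Take $T=T_J$ in (9).

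**Step 5: Even dimensions, lower bound.** We place a wave packet on $\pm\mathcal B_T$, as in Knapp's example from Fourier restriction theory. Use the coordinates of Lemma 1(ii). Fix a nonzero even function $\rho$ on $\mathbb R$ with $0\le\hat\rho\in C_c^\infty((-1,1))$, scaled so that $|\rho|\le p$. Put $T=T_J$ and

$$g(\theta)=\frac1Tp\Big(\frac{\theta_1}T\Big)\prod_{k\ge2}p(\theta_k),\qquad m(\theta)=\frac\epsilon T\rho\Big(\frac{\theta_1}T\Big)\cos(T\theta_1)\prod_{k\ge2}\rho(\theta_k).$$

For $T>1$ and $\epsilon\le1$ we have $|m|\le g$, $\int m=0$ and $\varphi_f*g\ge cg$. The convolution of $T^{-1}\rho(\cdot/T)\cos(T\,\cdot)$ with $\varphi_f$ is

$$\frac{e^{-fT^2/2}}{2\pi T}\operatorname{Re}\Big[e^{iTy}\int\hat\rho(s)\,e^{-fs-fs^2/(2T^2)}e^{isy/T}ds\Big].$$

Two integrations by parts bound its modulus by $Ce^{-fT^2/2}T^{-1}p(y/T)$. Also $|\varphi_f*\rho|\le Cp$. Hence $|\varphi_f*m|\le C\epsilon e^{-fT^2/2}g$, and $J\mathcal I\le C\epsilon^2$.

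The transform $\hat m$ is nonnegative, is supported on $\pm\mathcal B_T$, and has integral $c\epsilon/T$. Lemma 1(ii) gives $|\int\psi m|\ge c\epsilon T^{-2}e^{-\gamma T^2/2}$. For small fixed $\epsilon$, (11) yields $R_J\ge cJ^{-\gamma/f}(\log J)^{-2}$. ∎

## D Proof of Theorem 2 (two parameters)

The lower bounds in (a) and (b) were proved in Appendix C. In Steps 1–3 we take $T=T_J$.

**Step 1: Unequal weights.** If $f>\gamma$, Lemma 1(iii) and (10) give, for $u=u_T$,

$$\|\varphi_f*u-\psi\|_\infty\le CT^{-2}e^{-\gamma T^2/2},\qquad\|u\|_\infty\le CT^{-2}e^{(f-\gamma)T^2/2}. \tag{13}$$

With (9), this proves (a) for unequal weights. If $f=\gamma$, the bias bound still holds. Lemma 1(ii) and (iii) together give $\|u_T\|_2^2\le C\int_0^\infty(1+r)^{-2}dr$. This proves (b).

**Step 2: Equal weights, $f>\gamma$.** We correct the cutoff so that (13) holds again. Let $j_r(y)=\mathsf J_0(r|y|)$, where $\mathsf J_0$ is the Bessel function. Then $\varphi_f*j_r=e^{-fr^2/2}j_r$ and $\psi=\int_0^\infty j_r\,\nu(dr)$, where $\nu(dr)=r\hat\psi(r)\,dr/(2\pi)$. By Lemma 1(ii), $|\nu|(dr)\le Ce^{-\gamma r^2/2}dr$.

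We first note that

$$\|j_r-j_T\|_\infty\le C\sqrt{|r-T|/T}. \tag{14}$$

This is immediate if $|r-T|>T/2$. Otherwise, the bound $|\mathsf J_0(x)|+|\mathsf J_0'(x)|\le Cx^{-1/2}$ gives $|j_r(y)-j_T(y)|\le C(T|y|)^{-1/2}\min(1,|r-T||y|)$, which implies (14).

Define

$$\nu_T=\nu|_{[0,T]}+c_1\delta_T+c_2\delta_{\sqrt{T^2+1}},\qquad u=\int e^{fr^2/2}j_r\,\nu_T(dr),$$

where $c_1$ and $c_2$ solve

$$c_1+c_2=\nu((T,\infty)),\qquad c_1+e^{f/2}c_2=-\int_0^Te^{f(r^2-T^2)/2}\,\nu(dr).$$

Both right-hand sides are $O(T^{-1}e^{-\gamma T^2/2})$, and hence so are $c_1$ and $c_2$.

By construction, the signed measures $\nu_T-\nu$ and $e^{fr^2/2}\nu_T(dr)$ have total mass zero. We may therefore replace $j_r$ by $j_r-j_T$, both in $u$ and in the bias $\int j_r\,d(\nu_T-\nu)$. At the two atoms, (14) is $O(1/T)$. For the continuous parts, use $|r^2-T^2|\ge T|r-T|$ and

$$\int_0^\infty\sqrt{s/T}\;e^{-cTs}\,ds=O(T^{-2}).$$

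This proves (13) and completes (a).

**Step 3: Critical upper bound.** Let $f=\gamma$, with equal weights. The bias of $u_T$ is $O(T^{-1}J^{-1/2})$. Lemma 1(iv) and Plancherel's identity give $\|u_T\|_2^2\sim\kappa_2^2(\log T)/(2\pi)$. By (9),

$$R_J\le(1+o(1))\frac{\kappa_2^2\log T}{4\pi^2fJ}\sim\frac{\log\log J}{4\pi|1-a-b|\,J}.$$

**Step 4: Critical lower bound.** Now take $T=T_J/2$. Define $w$ and $m$ by

$$\hat w(\xi)=\frac{\chi(|\xi|/T)-\chi(|\xi|)}{|\xi|},\qquad \hat m(\xi)=e^{f|\xi|^2/2}\hat w(\xi).$$

Then $\varphi_f*m=w$ and $\int m=0$. The first and second derivatives of $\hat w$ are $O(|\xi|^{-2})$ uniformly in $T$, and they vanish for $|\xi|<\frac12$. Plancherel's identity and Lemma 1(iv) give

$$\int w^2=\frac{\log T}{2\pi}+O(1),\qquad\int(|y|^2+|y|^4)\,w^2=O(1),\qquad\int\psi m\sim\frac{\kappa_2\log T}{2\pi}.$$

Also $(1+|\theta|^2)^2|m(\theta)|\le\|(1-\Delta)^2\hat m\|_1\le CT^6J^{1/8}$, so $|m|\le CT^6J^{1/8}p$.

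Fix $\epsilon\in(0,1)$ and consider

$$G_t=(1-\epsilon)\delta_0+(\epsilon p+tm)\,d\theta,\qquad|t|\le J^{-1/4}.$$

For large $J$ we have $|tm|\le\epsilon p/2$, so each $G_t$ is a probability distribution. Its marginal density $q_t$ satisfies $q_t\ge(1-\epsilon)\varphi_f+c\epsilon p$. Using the first term for $|y|\le1$ and the second elsewhere,

$$1/q_t(y)\le2\pi f/(1-\epsilon)+C_\epsilon(|y|^2+|y|^4).$$

The Fisher information $I(t)=\int w^2/q_t$ is therefore at most $f(\log T)/(1-\epsilon)+O(1)$.

The target $\Psi(G_t)$ is affine in $t$, with slope $\int\psi m$. The squared-cosine prior on $[-J^{-1/4},J^{-1/4}]$ has Fisher information $\pi^2\sqrt J$. The van Trees inequality (Gill and Levit, 1995) gives

$$R_J\ge\frac{(\int\psi m)^2}{J\sup_tI(t)+\pi^2\sqrt J}\ge(1-\epsilon-o(1))\,\frac{\kappa_2^2\log T}{4\pi^2fJ}.$$

Since $\log T\sim\frac12\log\log J$, letting $\epsilon\to0$ matches Step 3 and proves (c). ∎
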